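\documentclass[technote,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Sharp Bandwidth Threshold for Overfitting in Deep Networks with Kernel Activation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel activation functions (KAFs) let every neuron learn its nonlinearity as a combination of Gaussians. For networks of fixed width with bounded parameters, and biases that can reach the whole dictionary, we determine exactly which bandwidths guarantee generalization at all depths. The answer depends on one explicit number, the gain $\rho$. If $\rho\le1$, every learning algorithm has a generalization gap $\bigO(n^{-1/2})$ on $n$ examples, uniformly in the depth. If $\rho>1$, stochastic gradient descent (SGD) with steps $c/t$ can overfit within one epoch, however small $c$ is: a suitably initialized network of depth $\bigO(n\log n)$ has a gap of order $T/n$ after $T\le n$ steps, which is the largest possible order. Matching bounds give the exponent with which the gap opens above the threshold. The safe bandwidths need not form an interval, and a previously proposed rule for the bandwidth can force the network into the overfitting phase.
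\end{abstract}

\begin{IEEEkeywords}
Generalization, kernel activation functions, phase transition, stochastic gradient descent.
\end{IEEEkeywords}

\section{Introduction}

Two common explanations for the generalization of over-parameterized neural networks (NNs) are that their weights are small \cite{nts,grs} and that their training is short \cite{hardt}. Both deserve a second look when the nonlinearities are learned as well, as happens with kernel activation functions (KAFs) \cite{kafnets}. Cirillo \textit{et al.} \cite{cirillo} considered KAF networks with bounded parameters, $Q$ layers, width and dictionary size at most $H$, and inverse bandwidth $\gamma$. Assuming $\gamma H^2\ge1$, they bounded the smoothness of the loss by $\bigO(Q(\gamma H^4)^{2(Q-1)})$, deduced from \cite{hardt} that stochastic gradient descent (SGD) generalizes, and proposed their assumption as a rule for choosing $\gamma$. This guarantee deteriorates as $Q$ grows. Smoothness estimates cannot tell whether the deterioration is real, since a very rough loss may still generalize. We therefore ask: \emph{for which bandwidths does SGD generalize at all depths?}

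Earlier work bears on both sides of this question. Norm-based bounds avoid a dependence on the depth for a fixed odd activation without biases \cite{nts}, at the price of a rate $n^{-1/4}$ \cite{grs}, or for univariate ReLU networks \cite{nakhleh}. Unlike ours, they are also free of the width. Closest to our upper bound is the work of Sonoda \textit{et al.} \cite{sonoda}, who bound the entropy of compositions of uniform contractions independently of the depth. For layers that are merely non-expanding, they obtain finite covering numbers from Ascoli's theorem, or a quantitative bound that grows with the depth. They also exhibit particular expanding layers whose entropy is unbounded. Large entropy does not imply that SGD overfits, however. Lower bounds for SGD, such as those on its stability in \cite{zhang} and on its generalization gap in \cite{koren}, use losses designed for the purpose and steps that are not too small.

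\subsubsection*{Contributions of the paper}
We show that the question is decided by the gain $\rho$, the largest factor by which a hidden layer can stretch its input. For $\rho\le1$, including the critical case $\rho=1$, the networks of all depths together have polylogarithmic entropy. For every $\rho>1$ and every width, even width one, we construct an initialization from which SGD memorizes each example at first sight, with arbitrarily small steps and with all parameters trained. The two bounds match in order as $\rho\downarrow1$.

We borrow several ideas. Initial weights that make SGD write into a memory appear in \cite{abbe} and \cite{feng}. Repeated folding is used in \cite{telgarsky}, and the local use of a smooth activation as an identity or a square in \cite{kidger}. The new difficulty is to build a memory when the architecture is given, the state is a scalar and each layer can barely expand it. In the upper bound, we charge the nonlinearity of a layer to the shrinkage that it causes. A related accounting is used by Shamir \cite{shamir} for width-free bounds. The transition can be seen as a worst-case counterpart of the order-to-chaos transition of random wide networks \cite{poole}.

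\subsubsection*{Organization of the paper}
Sections \ref{sec:prelim} and \ref{sec:kaf} fix the learning problem and the model. The main theorem is stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}. Section \ref{sec:eval} evaluates the threshold as a function of the bandwidth, and Section \ref{sec:concl} discusses what remains open.

\section{Preliminaries}
\label{sec:prelim}

We consider inputs $\vc{x}\in[-a,a]^m$, labels $y\in\{-1,1\}$, and a softmax output with cross-entropy loss. If $f(\vc{w};\vc{x})$ is the difference between the two arguments of the softmax, which we call the logit, then the loss is
\[
l(\vc{w};\vc{x},y)\triangleq\log\big(1+e^{-yf(\vc{w};\vc{x})}\big).
\]
The expected risk $\risk[\vc{w}]$ is its mean under a distribution $p$. The empirical risk $\risk_S[\vc{w}]$ is its mean over a set $S=\{(\vc{x}_i,y_i)\}_{i=1}^n$ of independent draws from $p$.

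\begin{definition}
Given a box of admissible parameters, with Euclidean projection $\Pi$, and deterministic steps $\mu_t$, SGD computes
\[
\vc{w}_t=\Pi\big(\vc{w}_{t-1}-\mu_t\nabla l(\vc{w}_{t-1};\vc{x}_{i(t)},y_{i(t)})\big),
\]
where the indices $i(t)$ are independent and uniform, and $\vc{w}_0$ does not depend on $S$. Its generalization gap is $\mathrm{gap}_T\triangleq\E\big[\risk[\vc{w}_T]-\risk_S[\vc{w}_T]\big]$.
\end{definition}

Let $\mathcal{I}=\{i(1),\ldots,i(T)\}$. Given the indices, the examples outside $\mathcal{I}$ are independent of $\vc{w}_T$, so
\begin{equation}
\mathrm{gap}_T=\frac1n\,\E\sum_{i\in\mathcal{I}}\big(\risk[\vc{w}_T]-l(\vc{w}_T;\vc{x}_i,y_i)\big).
\label{eq:gap}
\end{equation}
A bounded loss therefore always has $\mathrm{gap}_T=\bigO(T/n)$. For a Lipschitz, $\beta$-smooth loss and non-increasing steps $\mu_t\le c/t$, the theorem of \cite{hardt} used in \cite{cirillo} replaces $T$ by $T^{\beta c/(\beta c+1)}$, so that the gap after one epoch ($T=n$) vanishes as $n\to\infty$.

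We will use the following standard consequence of symmetrization and Dudley's entropy integral (see, e.g., \cite[Lemma A.5]{bft}).

\begin{theorem}[Entropy bound]
\label{thm:dudley}
Assume that a family of losses with values in $[0,\bar l\,]$ can be covered by $\mathcal{N}(\eps)$ balls of radius $\eps$ in the uniform norm. There is a universal constant $C$ such that, for $0\le\eps_0\le\bar l$,
\[
\E\sup_{\vc{w}}\big|\risk[\vc{w}]-\risk_S[\vc{w}]\big|\le C\eps_0+\frac{C}{\sqrt n}\int_{\eps_0}^{\bar l}\sqrt{\log 2\mathcal{N}(\eps)}\,d\eps .
\]
\end{theorem}

\section{Kernel activation functions}
\label{sec:kaf}

Let $-R=d_1<\dots<d_D=R$ be a dictionary of $D\ge2$ points with constant spacing $\Delta$, and let $\varphi(u)=e^{-\gamma u^2}$. Following \cite{kafnets}, neuron $j$ of layer $i$ has the activation
\[
\sigma_{ij}(s)=\sum_{k=1}^D\alpha_{ijk}\,\varphi(s-d_k).
\]
A \textit{Kafnet} of depth $Q\ge2$ has $Q-1$ hidden layers of $H\ge1$ neurons, and two output neurons. Its pre-activations and logit are
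\[
G_{1j}=\sum_{h=1}^mW_{1jh}x_h+b_{1j},\qquad
G_{i+1,j}=\sum_{h=1}^HW_{i+1,jh}\,\sigma_{ih}(G_{ih})+b_{i+1,j},\qquad
f=G_{Q1}-G_{Q2}.
\]
All weights, biases and mixing coefficients are trained. As in \cite{cirillo}, they range over the box
\[
\mathcal{W}_Q\triangleq\big\{\vc{w}:\ |W_{ijh}|\le W,\ |b_{ij}|\le b,\ |\alpha_{ijk}|\le\alpha\big\}.
\]
The logit and the loss are then bounded independently of $Q$.

\begin{definition}
The \textbf{slope profile} $P$, its maximum $K$ and the \textbf{gain} $\rho$ are
\[
P(s)\triangleq\sum_{k=1}^D|\varphi'(s-d_k)|,\qquad K\triangleq\max_{s\in\mathbb{R}}P(s),\qquad \rho\triangleq HW\alpha K .
\]
\end{definition}

The derivative of $P$ jumps upwards at each $d_k$, so no $d_k$ is a maximizer. On each interval of the complement of the dictionary, $P$ agrees with a nonconstant entire function, and $P$ vanishes at infinity. Hence there are finitely many maximizers, and $K-P$ vanishes to a finite even order at each. We denote the largest of these orders by $q$. Thus $q=2$ when $P''\neq0$ at the maximizers.

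\section{Generalization properties of deep Kafnets}
\label{sec:main}

We give the main result first and prove it in the next section.

\begin{theorem}[Threshold for overfitting]
\label{thm:main}
Fix $m,a,H,D,R,\gamma,\alpha,b$. There are constants $C_*,c_*>0$ such that the following holds for every $W>0$.
\begin{enumerate}
\item If $\rho\le2$, then for every distribution $p$ and every $n$,
\begin{equation}
\E\sup_{Q\ge2}\ \sup_{\vc{w}\in\mathcal{W}_Q}\big|\risk[\vc{w}]-\risk_S[\vc{w}]\big|\le C_*\Big(\max\{\rho-1,0\}^{1/q}+n^{-1/2}\Big).
\label{eq:upper}
\end{equation}
\item If $\rho>1$ and $b\ge R+4/\sqrt\gamma$, there are $c_0,C_0>0$, which may also depend on $W$, with the following property. For every $n$, every $\mu\in(0,1)$ and every depth $Q\ge C_0\,n\log(2n/\mu)$, there are a distribution $p$ and a point $\vc{w}_0\in\mathcal{W}_Q$ such that, for all $T\le n$ and all steps with $\mu\le\mu_t\le c_0/t$ for $t\le T$,
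\begin{equation}
\mathrm{gap}_T\ge c_*\min\{\rho-1,1\}^{1/q}\,\frac Tn .
\label{eq:lower}
\end{equation}
\end{enumerate}
\end{theorem}

The condition on $b$ asks that a bias can reach the whole dictionary, with four bandwidths to spare. Under it, and for steps $c/t$ with any sufficiently small $c>0$, \emph{the gap after one epoch tends to zero uniformly over depths, initializations and distributions if and only if $\rho\le1$}. Indeed, part 2) applies with $\mu=c/n$ at depth $\bigO(n\log n)$. For $1<\rho\le2$, the two parts together show that this worst-case gap has order exactly $(\rho-1)^{1/q}$ for large $n$. By \eqref{eq:gap}, the factor $T/n$ in \eqref{eq:lower} is optimal as well.

\section{Proof of the main theorem}
\label{sec:proof}

\subsection{Notational conventions and outline of the proof}

The letters $c,C$ denote positive constants that may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$. They never depend on $n,Q,T$ or $\mu$. In Subsections \ref{sub:inter} and \ref{sub:upper} they do not depend on $W$ either.

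For part 1), we enclose the pre-activations of each layer in a cube. Any run of layers that shrinks the cube by at most one half turns out to be a bounded analytic map, however long the run is. Only logarithmically many runs matter.

For part 2), we put three pieces in series. A \emph{memory} sends $4n$ inputs to the same tiny negative number, with almost orthogonal gradients, so that an SGD step moves essentially one of its outputs. An \emph{amplifier} turns the sign of that output into a value of constant size. A contracting \emph{head} produces the logit, and damps the gradient so strongly that training cannot damage the first two pieces.

\subsection{An intermediate result}
\label{sub:inter}

For $r>0$, define the average slope deficit
\[
e(s,r)\triangleq1-\frac1{2rK}\int_{s-r}^{s+r}P(u)\,du\in(0,1).
\]

\begin{lemma}
\label{lem:deficit}
Fix $\bar r>0$. There are $c_1,C>0$ such that, for $s\in\mathbb{R}$ and $0<r\le\bar r$, we have $e(s,r)\ge c_1r^q$, and every KAF $\sigma$ with coefficients in $[-\alpha,\alpha]$ satisfies
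\[
|\sigma'(z)|\le\alpha K\big(1+Ce(s,r)\big)\qquad\text{for all }z\in\mathbb{C}\text{ with }|z-s|\le2r .
\]
\end{lemma}

\begin{proof}
Let $s^*$ be a maximizer of $P$ nearest to $s$, let $q'\le q$ be its order, and put $t=r+|s-s^*|$. The function $e$ extends continuously to $r=0$, vanishes only where $t=0$, and tends to $1$ as $|s|\to\infty$. So for any fixed $t_0>0$ it is bounded below on $\{t\ge t_0\}$. Both claims follow there, because $\sigma'$ is bounded on horizontal strips.

Now let $t<t_0$, with $t_0\le1$ small. Averaging $K-P(u)\asymp|u-s^*|^{q'}$ gives $e(s,r)\asymp t^{q'}\ge r^q$. By convexity, $|\sigma'(z)|$ is largest when all coefficients are $\pm\alpha$. No $\varphi'(s^*-d_k)$ vanishes, so at $z=s^*$ only two opposite sign patterns give the value $\alpha K$, and the others give less. The same two patterns are therefore optimal for $z$ near $s^*$. For them, $\pm\sigma'/\alpha$ is the analytic continuation of $P$. Hence $|\sigma'(z)|\le\alpha K(1+C|z-s^*|^{q'})$, and $|z-s^*|\le2t$ concludes the proof.
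\end{proof}

\subsection{Uniform convergence over all depths}
\label{sub:upper}

The boxes grow with $W$, so we may assume $1\le\rho\le2$. In this subsection vectors carry the maximum norm. Let $\Psi_i$ be the map from the pre-activations of hidden layer $i$ to those of hidden layer $i+1$.

\subsubsection*{Cubes}
The pre-activations of the first layer lie in a cube $\mathcal{C}_1$ centered at the bias vector, of radius $r_1\triangleq2ma/(H\alpha K)\ge maW$. Given a cube $\mathcal{C}_i$ with center $\vc{s}_i$ and radius $r_i$, put $e_i=H^{-1}\sum_he(s_{ih},r_i)$. Since $|\sigma_{ih}'|\le\alpha P$ on the real line, each coordinate of $\Psi_i$ oscillates on $\mathcal{C}_i$ by at most $2\rho(1-e_i)r_i$. We can thus choose a cube $\mathcal{C}_{i+1}\supseteq\Psi_i(\mathcal{C}_i)$ of radius
\[
r_{i+1}=\rho(1-e_i)r_i .
\]
Apply Lemma \ref{lem:deficit} with $\bar r=2r_1$, and let $r_*=(2(\rho-1)/c_1)^{1/q}$. If $r_*>r_1$, then \eqref{eq:upper} holds because the loss is bounded. Otherwise, fix a positive $\eps\in[r_*,r_1]$. Whenever $\eps\le r_i\le2r_1$ we have $\rho\le1+e_i/2$, and consequently
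\begin{equation}
r_{i+1}\le(1-e_i/2)\,r_i,\qquad
\|\Psi_i'(\vc{z})\|\le\rho(1+Ce_i)\le\exp(Ce_i)\quad\text{for }\vc{z}\in\mathbb{C}^H,\ \|\vc{z}-\vc{s}_i\|\le2r_i .
\label{eq:shrink}
\end{equation}
Suppose that some $r_i<\eps$. A radius can at most double in one step, so \eqref{eq:shrink} keeps all later radii below $2\eps$. The logit is then within $C\eps$ of a bounded constant, and such networks are covered by $C/\eps$ balls of radius $C\eps$. It remains to treat networks whose radii are all at least $\eps$, and hence decreasing.

\subsubsection*{Groups of layers}
Group together the consecutive maps $\Psi_i$ whose radii lie in the same interval $(2^{-j-1}r_1,2^{-j}r_1]$. There are $n_g\le1+\log_2(r_1/\eps)$ groups. Within a group, \eqref{eq:shrink} gives $\sum e_i\le2\log2+1$, so the product of the derivative bounds in \eqref{eq:shrink} is at most a constant $\Lambda_0\ge1$.

Let $\Psi$ be the composition of one group. Let $\vc{s},r$ be the center and radius of its first cube, and let $\vc{s}'$ be the center of the cube that follows the group. Take a complex point within $r/(2\Lambda_0)$ of a real point of the first cube. By induction along the group, their images stay within $r/2<r_i$ of each other, so both remain in the polydiscs where \eqref{eq:shrink} applies. Therefore
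\[
\Theta(\vc{v})\triangleq\big(\Psi(\vc{s}+r\vc{v})-\vc{s}'\big)/r
\]
is holomorphic and bounded by $2$ on the complex $1/(2\Lambda_0)$-neighborhood of $[-1,1]^H$, and is $\Lambda_0$-Lipschitz on that cube.

Such maps have an $\eta$-cover on the cube of log-size $C\log^{H+1}(2/\eta)$, for $\eta\le1$ \cite{kt}. Indeed, split the cube into a fixed number of small cubes. By Cauchy's estimates, it suffices to record $\bigO(\log^H(2/\eta))$ Taylor coefficients on each, with $\bigO(\log(2/\eta))$ bits per coefficient.

Put $\Phi(\vc{v})=r\Theta(\mathrm{clip}(\vc{v}/r))$, where $\mathrm{clip}$ is the projection onto $[-1,1]^H$. This map is $\Lambda_0$-Lipschitz in $\vc{v}\in\mathbb{R}^H$ and $(2+\Lambda_0)$-Lipschitz in $r\in(0,r_1]$. The maps $\Phi$ therefore obey the same entropy bound, uniformly on $\mathbb{R}^H$.

\subsubsection*{Conclusion}
The logit is the composition of a linear map of $\vc{x}$, of $n_g$ maps $\Phi$, and of the output layer evaluated at $\vc{s}_{Q-1}+\vc{v}$. The center $\vc{s}_{Q-1}$ is bounded, since it is within $r_1$ of an actual pre-activation. The first and last factors thus belong to Lipschitz families with boundedly many bounded parameters.

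Replacing every factor by an $\eta$-approximation changes the logit by at most $C(n_g+2)\Lambda_0^{n_g}\eta$. This is at most $\eps$ for some $\eta$ with $\log(2/\eta)\le C\log(2r_1/\eps)$. The loss is $1$-Lipschitz in the logit, so the losses of all depths together satisfy
\[
\log\mathcal{N}(C\eps)\le C\log^{H+2}(2r_1/\eps).
\]
Theorem \ref{thm:dudley} with $\eps_0=\min\{Cr_*,\bar l\,\}$ gives \eqref{eq:upper}.

\subsection{Reduction to scalar chains}

From now on $\rho>1$ and $b\ge R+4/\sqrt\gamma$. Call $\vc{w}$ a \emph{chain} if it is invariant under all permutations of the neurons within each hidden layer. The loss and the box have the same invariance. At a chain, the gradient therefore lies in the subspace of chains, and SGD never leaves that subspace. We work in it, with the induced Euclidean norm.

In a chain, each hidden layer has a single pre-activation value, and the logit is a composition of $Q$ scalar-valued \emph{stages}. Stage $0$ is the affine input map. Stage $i\ge1$ leads from layer $i$ to layer $i+1$, or to the logit. Its parameters are the mixing coefficients of layer $i$ and the weights and biases of layer $i+1$. On the box, each stage has bounded first and second derivatives in its input and parameters. Its parameter gradient has norm $\asymp1$, because of the bias.

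Let $s^*$ be a maximizer of order $q$, let $\chi_k$ be the sign of $\varphi'(s^*-d_k)$, and define
\[
g(u)\triangleq\frac1K\sum_{k}\chi_k\big(\varphi(s^*+u-d_k)-\varphi(s^*-d_k)\big),\qquad
\bar g(u)\triangleq\frac{1-\varphi(u)}K .
\]
Both are $1$-Lipschitz, and $g'(u)=P(s^*+u)/K$ near $0$. Choose $0<u_0\le0.05/\sqrt\gamma$ such that, on $U=[-u_0,u_0]$, the function $g'$ is at least $1/2$ and decreases strictly away from $0$.

Put $\lambda=1+\min\{(\rho-1)/2,c'\}$, where $0<c'\le0.01$ is independent of $W$ and so small that $\lambda|g(\pm u_0)|<u_0$. Then $\lambda g$ has exactly three fixed points $u_-<0<u_+$ in $U$. The multipliers $\nu_\pm=\lambda g'(u_\pm)$ lie in $(1/2,1)$, and $u_\pm$ attracts all points of $U$ of its sign. From $1-1/\lambda=1-g(u_+)/u_+\le Cu_+^q$ we get, with $c$ independent of $W$,
\begin{equation}
u_+-u_-\ge c\min\{\rho-1,1\}^{1/q}.
\label{eq:width}
\end{equation}
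The dictionary is symmetric, and replacing $s^*$ by $-s^*$ replaces $g(u)$ by $-g(-u)$. We may therefore assume $\nu_+\le\nu_-$.

\begin{lemma}
\label{lem:stages}
Any sequence of \emph{slope stages} $u\mapsto\kappa g(u)+\xi$ and \emph{fold stages} $u\mapsto\kappa\bar g(u)+\xi$, with $|\kappa|\le\lambda$ and $|\xi|\le u_0$, is realized by parameters at distance at least $c$ from the boundary of the box. Here the input of a slope stage is measured from the base point $s^*$, that of a fold stage from $d_1$, and the logit from $0$.
\end{lemma}

\begin{proof}
Let $\alpha'=\alpha\sqrt{\lambda/\rho}<\alpha$. A slope stage uses mixing coefficients $\alpha'\chi_k$ and weights $\kappa/(H\alpha'K)$. A fold stage uses $(\alpha',0,\ldots,0)$ and weights $-\kappa/(H\alpha'K)$. These weights have modulus at most $W\sqrt{\lambda/\rho}<W$. The second output neuron is set to zero.

The required bias is the next base point, plus $\xi$, plus a term of modulus at most $(\lambda/K)\sup_s\sum_k\varphi(s-d_k)$. Base points have modulus at most $R+(2\gamma)^{-1/2}$, because $P$ decreases beyond that distance from the origin. With $t=\gamma^{-1/2}$,
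\[
\int_{-t}^t|\varphi'(u+v)|\,dv\ge\varphi(|u|)-\varphi(|u|+t)\ge(1-e^{-1})\varphi(u).
\]
Summing over the dictionary gives $\sum_k\varphi(s-d_k)\le3.17K/\sqrt\gamma$. Every bias therefore has modulus at most $R+3.97/\sqrt\gamma<b$.
\end{proof}

\subsection{The memory}

\begin{lemma}
\label{lem:memory}
Let $M\ge1$, $0<\eps\le c/\sqrt M$ and $0<\tau\le u_0$. There is an initial segment of a chain, with $N\asymp M\log(1/\eps)$ stages and parameters $\theta_0$ at distance at least $c$ from the boundary of the box, and there are distinct inputs $\vc{x}^1,\ldots,\vc{x}^M$, whose outputs $h_r(\theta)$ satisfy
\[
h_r(\theta_0)=-\tau,\qquad\|\nabla h_r(\theta_0)\|\asymp\eps^{-2},\qquad
|\langle\nabla h_r(\theta_0),\nabla h_{r'}(\theta_0)\rangle|\le C\sqrt M\,\eps^{-3}\quad(r\ne r').
\]
The number $N$ does not depend on $\tau$.
\end{lemma}

\begin{proof}
Fix $\delta>0$ such that $2\delta\le u_0$, $\delta<aW$, $\lambda g'(\delta)>1$, and $\bar g$ is convex on $[-2\delta,2\delta]$. Put $s_0=\bar g(\delta/2)\le\delta/2$.

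A \emph{module} acts on an interval $J$ of length $\delta$. It begins with a fold stage that maps $J$ onto $[0,s]$, where $s\le s_0$ is called its \emph{neck}. It then applies $\lambda g$ for as long as the image remains shorter than $\delta$. A final slope stage, with $0<\kappa\le\lambda$, gives length exactly $\delta$, and its offset moves the image onto the input interval of the next module. Before this final stage the lengths grow geometrically, so a module has $\bigO(\log(\delta/s))$ stages.

Rescale all these intervals to $[0,1]$ by increasing affine maps. A slope stage on an interval of length $\ell$ becomes an increasing concave bijection with derivative $\exp(\bigO(\ell))$. Hence any run of slope stages in a module has derivative $\asymp1$ everywhere, and at least $1$ at $0$. We use three modules, each a map of $[0,1]$ onto itself:
\[
\begin{array}{c|c|c|c|l}
 & J & \text{fold} & \text{neck} & \text{properties}\\ \hline
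A & [-\delta,0] & \kappa<0 & \eps s_0 & A(0)=0,\ A(1)=1,\ A'(0)\asymp1,\ A'(1)=0\\
B & [\eps\delta,(1+\eps)\delta] & \kappa>0 & s_0 & B(0)=0,\ B(1)=1,\ B'(0)\asymp\eps,\ B'(1)\asymp1\\
F & [-\delta/2,\delta/2] & \kappa<0 & s_0 & F(0)=F(1)=0,\ F'(0)=-F'(1)\triangleq\Lambda\ge2
\end{array}
\]
The listed properties hold because $\bar g$ is even and convex on $[-2\delta,2\delta]$, with $|\bar g'(u)|\asymp|u|$ there. In each case $\bar g(J)$ has length at least $s_0$, so the fold has $|\kappa|\le1$. All offsets are at most $2\delta$, and Lemma \ref{lem:stages} applies.

Stage $0$ maps $(av,0,\ldots,0)$ to the point with rescaled coordinate $v\in[0,1]$, using the weight $\delta/a$. It is followed by $M$ blocks, the $j$th being $F^{k_j}\circ B\circ A$. We choose $k_M,\ldots,k_1$ in this order, so that the composition of blocks $j,\ldots,M$ has derivative in $[1,\Lambda)$ at $0$. For small $\eps$ this gives $k_j\ge1$ and $\Lambda^{k_j}\asymp1/\eps$, whence $N\asymp M\log(1/\eps)$. The last offset is $-\tau$.

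By surjectivity, there is an input $\vc{x}^r$ that enters block $r$ at the point $1$. It stays at $1$ through $A$ and $B$, is sent to $0$ by $F$, and stays at $0$ afterwards. Thus the inputs are distinct and $h_r(\theta_0)=-\tau$.

Consider a module with neck $s$, and let $E$ be the rescaled derivative of everything after it, along the orbit of $\vc{x}^r$. A stage of this module whose output interval has length $\ell$ contributes to $\nabla h_r$ a component of norm $\asymp|E|/\ell$. The whole module therefore contributes norm $\asymp|E|/s$. There are three cases.
\begin{itemize}
\item Everything before block $r$, including stage $0$, contributes zero, because $A'(1)=0$.
\item In block $r$, the module $A$ has $|E|\asymp B'(1)\Lambda^{k_r}\asymp1/\eps$ and contributes $\asymp\eps^{-2}$. The other modules contribute a geometric series with sum $\bigO(1/\eps)$.
\item In a block $j>r$, the module $A$ has $|E|\asymp B'(0)\Lambda^{k_j}\asymp1$, so the whole block contributes $\bigO(1/\eps)$.
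\end{itemize}
The part of $\nabla h_r$ beyond block $r$ thus has norm $\bigO(\sqrt M/\eps)$, and $\|\nabla h_r\|\asymp\eps^{-2}$. If $r<r'$, only that part meets the support of $\nabla h_{r'}$. The Cauchy--Schwarz inequality gives the last claim.
\end{proof}

\subsection{The amplifier and the head}

The amplifier consists of $n_A$ stages $\lambda g$. The head consists of $n_H$ more stages $\lambda g$, followed by the output stage $u\mapsto g(u)-g(u_-)$. Let $\psi$ denote the parameters of the head, $\psi_0$ their initial value, and $f_\pm(\psi)$ its output on the input $u_\pm$. Then
\begin{equation}
f_-(\psi_0)=0,\qquad f_+(\psi_0)=(u_+-u_-)/\lambda .
\label{eq:levels}
\end{equation}
Number the stages of the head $0,\ldots,n_H$ \emph{from the output backwards}. Let $\Xi_i$ be the norm of the displacement of the parameters of stage $i$, and let $\Xi=\sum_i\Xi_i$.

\begin{lemma}
\label{lem:latch}
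There are constants $k_0$, $\eta>0$ and $\bar\nu<1$ with the following property. Put $\tau=\lambda^{k_0-n_A}$ and $\Gamma=\nu_-^{n_H}/\tau$. Assume that $\tau\le u_0$, that the parameters of each amplifier stage have moved by at most $\eta\tau$, and that $\|\psi-\psi_0\|\le\eta$. Let $f$ be the logit obtained when the amplifier receives $u$, where $\tau/2\le|u|\le u_0$, and let $\pm$ be the sign of $u$. Then:
\begin{enumerate}
\item[(a)] $0<\partial f/\partial u\le Ce^{C\Xi}\Gamma$. The same upper bound holds for the gradient of $f$ with respect to any one amplifier stage.
\item[(b)] If $-2\tau\le u<0$, then $\partial f/\partial u\ge ce^{-C\Xi}\Gamma$.
\item[(c)] The gradient of $f$ with respect to stage $i$ of the head is $\bigO(\bar\nu^{\,i})$. Moreover, $\|\nabla f_\pm\|\asymp1$, $\|\nabla^2f_\pm\|\le C$, and
\[
|f-f_\pm|+\|\nabla_\psi f-\nabla f_\pm\|\le C\bar\nu^{\,n_H/2}.
\]
\end{enumerate}
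\end{lemma}

\begin{proof}
Choose $\bar\nu<1$ and intervals $I_\pm=[u_\pm-\eta_1,u_\pm+\eta_1]\subset U$ on which $\lambda g'<\bar\nu$.

We start with the unperturbed amplifier. On $U$ we have $e^{-C|u|}\le g(u)/u\le1$. Multiplying these bounds along an orbit shows that $\pm\tau/2$ reaches modulus at least $c$ after $\lfloor\log_\lambda(2u_0/\tau)\rfloor$ stages. A bounded number of further stages brings it within $\eta_1/2$ of $u_\pm$. The same is true of $\pm u_0$ and, by monotonicity, of the points in between. We choose $k_0$ so that $n_A=\log_\lambda(1/\tau)+k_0$ stages suffice.

Since $\lambda g$ is $\lambda$-Lipschitz, the perturbation moves the $i$th point of an orbit by at most $C\eta\tau\lambda^i\le C\eta\lambda^{k_0}$. For small $\eta$, the perturbed orbit therefore ends in $I_\pm$, and every stage derivative along it lies in $[1/4,\lambda+C\tau]$. As $\tau n_A\le C$, any run of amplifier stages has derivative at most $C/\tau$. If $|u|\le2\tau$, then the $i$th point is $\bigO(\tau\lambda^i)$ and the derivative there is at least $\lambda\exp(-C\tau\lambda^i)$. In this case the whole amplifier has derivative at least $c/\tau$.

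For small $\eta$, each perturbed stage $\lambda g$ of the head maps $I_\pm$ into itself with derivative in $[1/4,\bar\nu]$, and the output stage has derivative $\asymp1$. Stage $i$ turns a distance $d$ from $u_\pm$ into a distance at most $\bar\nu d+C\Xi_i$. These distances thus sum to $\bigO(1+\Xi)$, and the head has derivative $\nu_\pm^{n_H}\exp(\bigO(1+\Xi))$. Since $\nu_+\le\nu_-$, we obtain (a) and (b).

For (c), give the input of the head the index $n_H+1$. By the chain rule, a first derivative of the head with index $i$ is $\bigO(\bar\nu^{\,i})$. A second derivative with indices $i\ge j$ is at most
\[
C\bar\nu^{\,i-j}\sum_{d=0}^{j}\bar\nu^{\,2d}\,\bar\nu^{\,j-d}\le C\bar\nu^{\,i}\le C\bar\nu^{\,i/2}\bar\nu^{\,j/2},
\]
where $d$ locates the stage that is differentiated twice. Summing over the indices gives the upper bounds on $\nabla f_\pm$ and $\nabla^2f_\pm$. Integrating in the input over $I_\pm$ gives the last inequality. The output bias gives $\|\nabla f_\pm\|\ge c$.
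\end{proof}

\subsection{The trajectory of SGD}

Let $c_0$ and $c_2$ be small constants, on which the generic $c,C$ do not depend. Set
\[
M=4n,\qquad\eps=(c_2\mu/n^3)^2,
\]
and take $N$ from Lemma \ref{lem:memory}. By the chain rule, $\|\nabla^2h_r\|\le\beta_N\triangleq e^{CN}$ on the box. Split $Q-N-1=n_A+n_H$ so that
\begin{equation}
\Gamma\asymp\tau\eps^{7/2},
\label{eq:tuning}
\end{equation}
that is, $n_H\log(1/\nu_-)=2n_A\log\lambda+\frac72\log(1/\eps)+\bigO(1)$. If $Q/N$ is large, such a split exists and has $n_A,n_H\ge cQ$. Choosing $C_0$ large in terms of $c_0$ and $c_2$ makes $Q/N$ as large as we wish, and ensures
\begin{equation}
\tau\le\eps^3/\beta_N,\qquad\bar\nu^{\,n_H/2}\le c_0/n .
\label{eq:small}
\end{equation}
Let $\vc{w}_0$ be the memory, the amplifier and the head in series. Let $p$ be uniform on the pairs $(\vc{x}^r,y^r)$, where $y^1,\ldots,y^M$ are any labels of which half are positive. Let $T'$ be the first time at which $\|\psi_t-\psi_0\|>\sqrt{c_0}$, or $T$ if there is no such time up to $T$.

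\begin{lemma}
\label{lem:write}
For $t\le T'$, the projection has not acted, each amplifier stage has moved by at most $\eta\tau$, $\|\theta_t-\theta_0\|\le\tau$ and $\|\psi_t-\psi_0\|\le\eta$. Furthermore $|h_r(\theta_t)|\le u_0$ for all $r$, and
\[
|h_r(\theta_t)+\tau|\le\tau/2\ \text{ if $\vc{x}^r$ has not been used},\qquad
y^rh_r(\theta_t)\ge\tau/2\ \text{ if it has}.
\]
\end{lemma}

\begin{proof}
The claims hold at $t=0$. Assume them at all times before $t$, so that Lemma \ref{lem:latch} applies at those times to every $\vc{x}^r$. We estimate the updates before projection.

By Lemma \ref{lem:latch}(c), $\|\psi_t-\psi_0\|\le\sqrt{c_0}+Cc_0\le\eta$ and $\Xi\le C\sum_{j\le t}\mu_j\le Cc_0\log(en)$. For small $c_0$, the factor $e^{C\Xi}$ is therefore at most $en$. The derivative of the loss in the logit has modulus $\asymp1$. By Lemma \ref{lem:latch}(a,b) and \eqref{eq:tuning}, a step $j\le t$ that uses $\vc{x}^r$ has the form
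\[
\theta_j-\theta_{j-1}=\mu_j\pi_j\,y^r\nabla h_r(\theta_{j-1}),\qquad 0<\pi_j\le Cn\tau\eps^{7/2},
\]
and $\pi_j\ge c\tau\eps^{7/2}/n$ if this is the first use of $\vc{x}^r$. Since $\sum_j\mu_j\le n$, each amplifier stage has moved by at most $Cn^2\tau\eps^{7/2}\le\eta\tau$, and $\theta$ by at most $Cn^2\tau\eps^{3/2}\le\tau$. For small $c_0$ and $c_2$, all displacements are below the initial distance from the boundary, so the projection does not act.

On the ball of radius $\tau$ about $\theta_0$, each $\nabla h_r$ is within $\beta_N\tau\le1$ of its initial value. By Lemma \ref{lem:memory} and the mean value theorem, step $j$ increases $y^rh_r$ by at least $c\mu_j\pi_j\eps^{-4}$. At a first use, this is at least
\[
c\mu\tau\eps^{-1/2}/n\ge(c/c_2)\tau\ge2\tau .
\]
The same step changes any other $h_{r'}$ by at most $C\mu_j\pi_j\sqrt M\eps^{-3}$. Over all steps, these side effects amount to at most
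\[
Cn^{5/2}\tau\eps^{1/2}\le Cc_2\tau\le\tau/2 .
\]
Starting from $h_r(\theta_0)=-\tau$, this proves the two inequalities displayed in the statement. Finally, $|h_r(\theta_t)|\le\tau+C\eps^{-2}\tau\le u_0$ by \eqref{eq:small}.
\end{proof}

The last stages of the head receive gradients of constant size, and $\sum_t\mu_t$ may be as large as $c_0\log n$. We show that the head nevertheless stays in place, because on unused examples the gradient pulls the logit back to zero.

\begin{lemma}
\label{lem:head}
We have $\E\|\psi_{T'}-\psi_0\|\le Cc_0$.
\end{lemma}

\begin{proof}
Write $\zeta_t=f_-(\psi_t)$ and $\psi_t=\psi_{t-1}-\mu_t\vc{v}_t$, with $\|\vc{v}_t\|\le C$. Let $\E_t$ be the expectation given the indices and examples used before step $t$. These determine whether $t\le T'$, which we assume.

With probability at least $1-t/n$ the index $i(t)$ is new, and then its example is a fresh draw from $p$. At all but at most $t$ of the $M$ points, Lemmas \ref{lem:write} and \ref{lem:latch}(c) let us replace the logit and its gradient by $f_-$ and $\nabla f_-$, with an error $\bigO(1/n)$. The labels are balanced, so
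\begin{equation}
\E_t\vc{v}_t=\tfrac12\tanh(\zeta_{t-1}/2)\,\nabla f_-(\psi_{t-1})+\bigO(t/n).
\label{eq:drift}
\end{equation}
Also, $\zeta_t-\zeta_{t-1}=-\mu_t\langle\nabla f_-(\psi_{t-1}),\vc{v}_t\rangle+\bigO(\mu_t^2)$.

Put $\omega_t=c_0/\sqrt{t+1}$ and $V_t=(\zeta_t^2+\omega_t^2)^{1/2}$. The function $\zeta\mapsto(\zeta^2+\omega^2)^{1/2}$ is $1$-Lipschitz with second derivative at most $1/\omega$, and $\omega_t$ decreases. Since $\zeta_t$ is bounded and $\|\nabla f_-\|\ge c$, Taylor's formula and \eqref{eq:drift} give
\[
\E_tV_t\le V_{t-1}-c\mu_t\frac{\zeta_{t-1}^2}{V_{t-1}}+C\mu_t\frac tn+C\frac{\mu_t^2}{\omega_{t-1}} .
\]
We have $V_0=c_0$ and $\zeta_t^2/V_t\ge|\zeta_t|-\omega_t$. Each of the sums $\sum\mu_tt/n$, $\sum\mu_t^2/\omega_{t-1}$ and $\sum\mu_t\omega_{t-1}$ over $t\le T\le n$ is $\bigO(c_0)$. Summing up to $T'$ therefore yields
\[
\E\sum_{t\le T'}\mu_t|\zeta_{t-1}|\le Cc_0 .
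\]
By \eqref{eq:drift}, $\E\sum_{t\le T'}\mu_t\|\E_t\vc{v}_t\|\le Cc_0$. The stopped martingale $\sum_{t\le T'}\mu_t(\vc{v}_t-\E_t\vc{v}_t)$ has second moment at most $C\sum\mu_t^2\le Cc_0^2$. Adding the two contributions proves the claim.
\end{proof}

We can now prove \eqref{eq:lower}. By Markov's inequality, with probability at least $1-C\sqrt{c_0}$ we have $T'=T$ and $\|\psi_T-\psi_0\|\le\sqrt{c_0}$. On this event, Lemmas \ref{lem:latch}(c) and \ref{lem:write} show that the final logit is $f_+(\psi_0)+\bigO(\sqrt{c_0})$ at the positive points that have been used, and $\bigO(\sqrt{c_0})$ at all other $\vc{x}^r$. Put
\[
\ell_0=\log2-\log\big(1+e^{-f_+(\psi_0)}\big).
\]
At most a quarter of the $M$ points have been used. Hence, for $i\in\mathcal{I}$,
\[
\risk[\vc{w}_T]\ge\log2-\ell_0/4-C\sqrt{c_0},\qquad
l(\vc{w}_T;\vc{x}_i,y_i)\le\log2-\ell_0\mathbf{1}\{y_i=1\}+C\sqrt{c_0}.
\]
Outside the event, the losses are still bounded and $|\mathcal{I}|\le T$. The labels are independent of $\mathcal{I}$, and $\E|\mathcal{I}|\ge T-T(T-1)/(2n)\ge T/2$. Substituting in \eqref{eq:gap},
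\[
\mathrm{gap}_T\ge\frac{\ell_0\,\E|\mathcal{I}|}{4n}-C\sqrt{c_0}\,\frac Tn\ge\frac{\ell_0}{16}\,\frac Tn
\]
for small $c_0$. By \eqref{eq:width} and \eqref{eq:levels}, $\ell_0\ge c\min\{\rho-1,1\}^{1/q}$ with $c$ independent of $W$. This completes the proof of Theorem \ref{thm:main}. \hfill$\square$

\section{Evaluation of the threshold}
\label{sec:eval}

Theorem \ref{thm:main} identifies the safe bandwidths as those with $K(\gamma)\le1/(HW\alpha)$. The following estimates describe this set.

\begin{proposition}
For every $D\ge2$:
\begin{enumerate}
\item $\sqrt{2\gamma/e}\le K(\gamma)\le D\sqrt{2\gamma/e}$;
\item $|K(\gamma)-2/\Delta|\le4\sqrt{2\gamma/e}+(2/\Delta)e^{-\gamma R^2}$;
\item $K(8/\Delta^2)<2.9/\Delta<K(4/\Delta^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first claim follows from $\max|\varphi'|=\sqrt{2\gamma/e}$.

For the second, $\Delta P(s)$ is a Riemann sum for the integral of $|\varphi'(s-\cdot)|$ over $[-R-\Delta/2,R+\Delta/2]$. Its error is at most $\Delta$ times the total variation of $|\varphi'|$, which is $4\sqrt{2\gamma/e}$. The integral is always at most $2$, and at $s=0$ it is at least $2(1-e^{-\gamma R^2})$.

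For the third, rescale to $\Delta=1$. When $\gamma=4$, the midpoint of two adjacent elements gives $K\ge8/e>2.9$. When $\gamma=8$, let $k(t)=16te^{-8t^2}$, which increases up to $t=1/4$ and decreases afterwards. Extend the dictionary to a full lattice, and let $t\le1/2$ be the distance from $s$ to it. Then $P(s)\le k(t)+k(1-t)+2\sum_{j\ge1}k(j)$, and the last term is below $0.011$. Splitting the range of $t$ at $1/3$ and $2/5$ gives
\[
k(t)+k(1-t)\le\max\big\{k(\tfrac14)+k(\tfrac23),\ k(\tfrac13)+k(\tfrac35),\ k(\tfrac25)+k(\tfrac12)\big\}<2.87 . \qedhere
\]
\end{proof}

By 1), if $H\ge D$ and $W\alpha>\sqrt{e/2}\approx1.17$, then \emph{every} bandwidth obeying the rule $\gamma H^2\ge1$ of \cite{cirillo} has $\rho>1$. This does not contradict their bound, which concerns a fixed depth. It shows that, under our condition on $b$, the rule selects bandwidths for which no guarantee uniform in the depth exists.

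By 2), $\rho\approx2HW\alpha/\Delta$ throughout the range $R^{-2}\ll\gamma\ll\Delta^{-2}$. In this range the phase is set by the spacing of the dictionary, and the bandwidth hardly matters.

By 3), the safe set need not be an interval. Take $HW\alpha=\Delta/2.9$ and $b\ge R+2\Delta$. The network generalizes at all depths for small $\gamma$, can overfit at $\gamma=4/\Delta^2$, generalizes again at $\gamma=8/\Delta^2$, and can overfit for all large $\gamma$.

\section{Conclusions and discussion}
\label{sec:concl}

We have located the exact boundary of depth-uniform generalization for Kafnets with bounded parameters. Up to and including gain one, any algorithm generalizes at the parametric rate. Beyond it, small steps and early stopping guarantee nothing better than the trivial order $T/n$.

The lower bound uses a finely tuned initialization and distribution, in exact arithmetic. This matches the scope of the bounds in \cite{hardt,cirillo}, which hold for all initializations and distributions, but it says nothing about random initialization, where the threshold may differ. Our constants also depend on the width. Finally, the least depth needed for a constant gap remains open. A network has $\bigO(Q)$ parameters and is $e^{\bigO(Q)}$-Lipschitz in them, so Theorem \ref{thm:dudley} bounds its gap by $\bigO(Q/\sqrt n)$. The least depth therefore lies between the orders $\sqrt n$ and $n\log n$.

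\begin{thebibliography}{99}

\bibitem{nts} B. Neyshabur, R. Tomioka, and N. Srebro, ``Norm-based capacity control in neural networks,'' in \textit{Proc. COLT}, 2015.

\bibitem{grs} N. Golowich, A. Rakhlin, and O. Shamir, ``Size-independent sample complexity of neural networks,'' in \textit{Proc. COLT}, 2018.

\bibitem{hardt} M. Hardt, B. Recht, and Y. Singer, ``Train faster, generalize better: Stability of stochastic gradient descent,'' in \textit{Proc. ICML}, 2016.

\bibitem{kafnets} S. Scardapane, S. Van Vaerenbergh, S. Totaro, and A. Uncini, ``Kafnets: Kernel-based non-parametric activation functions for neural networks,'' \textit{Neural Networks}, vol. 110, pp. 19--32, 2019.

\bibitem{cirillo} M. Cirillo, S. Scardapane, S. Van Vaerenbergh, and A. Uncini, ``On the stability and generalization of learning with kernel activation functions,'' arXiv:1903.11990, 2019.

\bibitem{nakhleh} J. Nakhleh and R. D. Nowak, ``Deep neural variation spaces: A unifying perspective on depth and complexity,'' arXiv:2607.05546, 2026.

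\bibitem{sonoda} S. Sonoda, Y. Hashimoto, I. Ishikawa, and M. Ikeda, ``Why and when deep is better than shallow: Implementation-agnostic state-transition model of deep learning,'' arXiv:2505.15064, version of September 2026.

\bibitem{zhang} Y. Zhang, W. Zhang, S. Bald, V. Pingali, C. Chen, and M. Goswami, ``Stability of SGD: Tightness analysis and improved bounds,'' arXiv:2102.05274, 2021.

\bibitem{koren} T. Koren, R. Livni, Y. Mansour, and U. Sherman, ``Benign underfitting of stochastic gradient descent,'' arXiv:2202.13361, 2022.

\bibitem{abbe} E. Abbe and C. Sandon, ``Poly-time universality and limitations of deep learning,'' arXiv:2001.02992, 2020.

\bibitem{feng} S. Feng and F. Tram\`er, ``Privacy backdoors: Stealing data with corrupted pretrained models,'' in \textit{Proc. ICML}, 2024.

\bibitem{telgarsky} M. Telgarsky, ``Benefits of depth in neural networks,'' in \textit{Proc. COLT}, 2016.

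\bibitem{kidger} P. Kidger and T. Lyons, ``Universal approximation with deep narrow networks,'' in \textit{Proc. COLT}, 2020.

\bibitem{shamir} O. Shamir, ``A sample complexity bound for deep neural networks with Frobenius and operator norm constraints,'' arXiv:2612.08890, 2026.

\bibitem{poole} B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, and S. Ganguli, ``Exponential expressivity in deep neural networks through transient chaos,'' in \textit{Proc. NIPS}, 2016.

\bibitem{bft} P. L. Bartlett, D. J. Foster, and M. Telgarsky, ``Spectrally-normalized margin bounds for neural networks,'' in \textit{Proc. NIPS}, 2017.

\bibitem{kt} A. N. Kolmogorov and V. M. Tikhomirov, ``$\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces,'' \textit{Amer. Math. Soc. Transl. Ser. 2}, vol. 17, pp. 277--364, 1961.

\end{thebibliography}

\end{document}
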